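# MOREAU ENVELOPE OF SUPREMUM FUNCTIONS WITHOUT CONCAVITY: AN EXACT CRITERION AND SHARP ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Moreau envelope commutes with a pointwise supremum. The data are lower semicontinuous functions on a Banach or Hadamard space, with an arbitrary index set and a proper supremum. They are either uniformly weakly convex or bounded below by a common quadratic. For $\lambda$ below the threshold set by this assumption, commutation holds for all parameters up to $\lambda$ if and only if a radius $R(t)$ vanishes for almost every $t<\lambda$. This radius measures the disagreement between approximate proximal points of the nearly active functions. In Hilbert and Hadamard spaces, the largest commutation gap is at most $\int_0^\lambda R(t)^2/(2t^2)\,dt$, and for convex data it is at least $R(\lambda)^2/(2\lambda)$. Both bounds are attained. For convex data on these spaces, we deduce that commutation for all parameters can be tested on pairs of functions. We also bound the duality gap of approximately concave, uniformly Lipschitz convex families on bounded Hadamard spaces.

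**Key words.** Moreau envelope, supremum function, proximal mapping, minimax equality, Hadamard space, infinite programming.

**AMS subject classifications.** 49J53; 49J35; 90C25; 90C26; 90C34

## 1. Introduction.

The envelope $\mathrm e_\lambda g(x)=\inf_y\{g(y)+d^2(x,y)/(2\lambda)\}$ of Moreau [13] is a basic regularization in optimization. It involves only a distance, so it is used both in linear spaces and in metric spaces of nonpositive curvature (see [2, 4]).

Supremum functions $f=\sup_{c\in\mathcal C}f_c$ describe robust objectives and infinite systems of constraints. Their envelopes can be computed from the data whenever

$$\mathrm e_\lambda f=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c. \tag{1.1}$$

Pérez-Aros and Vilches [14, Theorem 3.1] proved (1.1) for convex lower semicontinuous functions on a Hilbert space, when $f$ is proper, $\mathcal C$ is convex and $c\mapsto f_c(x)$ is concave. Under additional compactness and upper semicontinuity, they identified the proximal mapping of $f$ [14, Theorem 3.5]; see [6] for algorithmic uses. López-Rivera, Pérez-Aros and Vilches [12, Theorems 5.1 and 5.2] extended both results to weakly convex data by adding a quadratic. These results rest on a minimax theorem and give sufficient conditions only. We refer to [15, 16] for weaker minimax hypotheses, and to [10] for Sion's theorem in Hadamard spaces.

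Here we characterize (1.1) and estimate its failure, with no structure on $\mathcal C$ and no minimax theorem. We attach a radius $R(t)$ to the family (Definition 2.3). Under the growth assumption (A) below, which allows nonconvex data, (1.1) holds on an admissible interval $(0,\lambda]$ of parameters if and only if $R=0$ almost everywhere on it. This is true in every Banach space and every Hadamard space. In Hilbert and Hadamard spaces we prove

$$\frac{R(\lambda)^2}{2\lambda}\le\sup_x\Big(\mathrm e_\lambda f(x)-\sup_{c\in\mathcal C}\mathrm e_\lambda f_c(x)\Big)\le\int_0^\lambda\frac{R(t)^2}{2t^2}\,dt. \tag{1.2}$$

The upper bound needs only (A), while the lower bound is for convex data. In the settings of [12, 14], concavity forces $R=0$, so the identities proved there are special cases. If concavity holds only up to a small error $\eta$, the gap for convex $L$-Lipschitz data is $O(\eta\ln(\lambda L^2/\eta))$, and this order is optimal.

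Some classical results lie behind our approach. For linear functions $f_a=\langle a,\cdot\rangle$, $a\in A$, on a Hilbert space, (1.1) says that the closure of $A$ is convex. Our criterion then reduces to known facts on Chebyshev sets [1, 9]; see [18] for versions for functions. For compact $A\subset\mathbb R^n$, (1.2) is related to Wegmann's identities between measures of nonconvexity [19]. We pass from an infinitesimal estimate to a global one by the ordering argument of Brézis and Browder [5], in the spirit of Vlasov's work on Chebyshev sets (see [9]).

Section 2 collects the tools, and Section 3 proves the criterion and the estimates. Section 4 gives further equivalences in Hilbert spaces and shows sharpness. Section 5 treats infinite programming, and Section 6 contains closing comments.

## 2. Preliminaries.

### 2.1. Basic tools from metric convexity.

Throughout, $(X,d)$ is a complete metric space that is convex in the sense of Takahashi [17]. That is, to $x,z\in X$ and $\theta\in[0,1]$ there corresponds a point $w=W(x,z,\theta)$ with

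$$d(w,y)\le(1-\theta)d(x,y)+\theta d(z,y)\quad\text{for all }y\in X. \tag{2.1}$$

Taking $y=x$ and $y=z$ shows that $d(x,w)=\theta d(x,z)$. Every Banach space is an example. We call $X$ a *Hadamard space* if, moreover,

$$d^2(w,y)\le(1-\theta)d^2(x,y)+\theta d^2(z,y)-\theta(1-\theta)d^2(x,z). \tag{2.2}$$

Hilbert spaces and their nonempty closed convex subsets are Hadamard spaces. We set $\kappa=0$ if $X$ is a Hadamard space and $\kappa=4$ otherwise. The triangle and Cauchy–Schwarz inequalities give

$$\frac{d^2(x,y)}{a+b}\le\frac{d^2(x,w)}{a}+\frac{d^2(w,y)}{b}\quad\text{for all }a,b>0\text{ and }x,w,y\in X. \tag{2.3}$$

The next lemma reverses (2.3), up to an error, when $w$ is chosen in the direction of a point $z$ close to $y$.

**Lemma 2.1.** *Let $0<s<t$ and $w=W(x,z,(t-s)/t)$. Then, for all $y\in X$,*

$$\frac{d^2(w,y)}{2s}+\frac{d^2(x,w)}{2(t-s)}\le\frac{d^2(x,y)}{2t}+\frac{t-s}{2st}\Big(d^2(z,y)+\kappa\,d(x,z)\,d(z,y)\Big). \tag{2.4}$$

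*Proof.* Put $\theta=(t-s)/t$, $a=d(x,y)$, $b=d(x,z)$ and $r=d(z,y)$. After multiplication by $2t$, the claim reads

$$\frac{d^2(w,y)}{1-\theta}+\theta b^2\le a^2+\frac{\theta}{1-\theta}(r^2+\kappa br).$$

In a Hadamard space this is (2.2). In general, (2.1) bounds the left side by

$$a^2+\frac{\theta}{1-\theta}r^2+\theta\big(b^2-(a-r)^2\big),$$

and $b^2-(a-r)^2\le2b(b-a+r)\le4br$. ∎

A function $g:X\to\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$ is *$\rho$-weakly convex* if, for all $x,z,\theta$,

$$g(W(x,z,\theta))\le(1-\theta)g(x)+\theta g(z)+\frac\rho2\theta(1-\theta)d^2(x,z). \tag{2.5}$$

Let $X$ be a Hadamard space, and let $g$ be proper, lower semicontinuous (lsc) and bounded below. If (2.5) holds with $\rho=-2\mu<0$, then $g$ has a unique minimizer $p$, and

$$g(y)\ge g(p)+\mu\,d^2(p,y)\quad\text{for all }y\in X. \tag{2.6}$$

Indeed, $\theta=1/2$ shows that minimizing sequences are Cauchy, and $x=p$, $\theta\searrow0$ gives (2.6).

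The *radius* of a nonempty bounded set $A$ is $\operatorname{rad}A=\inf_z\sup_{a\in A}d(z,a)$. In a Hadamard space, (2.6) applies to $g=\sup_{a\in A}d^2(\cdot,a)$ with $\mu=1$. Taking the supremum over $y\in A$ yields Jung's inequality (see [11]):

$$2(\operatorname{rad}A)^2\le(\operatorname{diam}A)^2. \tag{2.7}$$

Integrals of nonnegative functions are *upper integrals*, that is, infima of the Lebesgue integrals of lsc majorants with values in $[0,+\infty]$. For measurable functions they are the usual integrals, by the Vitali–Carathéodory theorem.

### 2.2. Moreau envelopes.

Fix $\rho\ge0$ and put $T=1/\rho\in(0,+\infty]$. We consider functions such that, for some $a\ge0$ and $x_0\in X$,

$$g(y)\ge-a\big(1+d(x_0,y)\big)-\frac\rho2d^2(x_0,y)\quad\text{for all }y\in X. \tag{2.8}$$

Every proper lsc $\rho$-weakly convex function has this property. To see it, take $x_0\in\operatorname{dom}g$ and $\delta>0$ with $g\ge g(x_0)-1$ on the closed ball of radius $\delta$ about $x_0$. If $D=d(x_0,y)>\delta$, then (2.5) with $\theta=\delta/D$ gives $g(y)\ge g(x_0)-D/\delta-\rho D^2/2$.

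We put $\mathrm e_0g=g$. The minimizers in the definition of $\mathrm e_tg(x)$ are the *proximal points*. When there is exactly one, it is denoted by $\mathrm P_tg(x)$.

**Lemma 2.2.** *Let $g$ be proper, lsc and satisfy (2.8).*

*a) The map $(t,x)\mapsto\mathrm e_tg(x)$ is lsc on $[0,T)\times X$, and it is finite for $t>0$.*

*b) Fix $\lambda\in(0,T)$, $x\in X$ and $\alpha\in\mathbb R$. On the set of $(s,w)\in(0,\lambda)\times X$ with $\mathrm e_sg(w)+\frac{d^2(x,w)}{2(\lambda-s)}\le\alpha$, the distance $d(x,w)$ is bounded and $\mathrm e_sg(w)$ is bounded below.*

*Proof.* a) Finiteness follows from (2.8). Let $(t_n,x_n)\to(t,x)$ with $\mathrm e_{t_n}g(x_n)\le\alpha$. As $g$ is lsc, we may assume $t_n>0$. Choose $y_n$ with

$$g(y_n)+\frac{d^2(x_n,y_n)}{2t_n}\le\alpha+\frac1n.$$

By (2.8) and $t<T$, the sequence $(y_n)$ is bounded and $(g(y_n))$ is bounded below. If $t>0$, then $d^2(x_n,y_n)/t_n-d^2(x,y_n)/t\to0$, so $\mathrm e_tg(x)\le\alpha$. If $t=0$, then $y_n\to x$, so $g(x)\le\alpha$.

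b) Take $\Lambda\in(\lambda,T)$. By (2.3),

$$\mathrm e_sg(w)\ge\mathrm e_\Lambda g(x)-\frac{d^2(x,w)}{2(\Lambda-s)}.$$

Since $\frac1{\lambda-s}-\frac1{\Lambda-s}\ge\frac{\Lambda-\lambda}{\lambda\Lambda}$, this bounds $d(x,w)$. It then bounds $\mathrm e_sg(w)$ from below. ∎

### 2.3. Nearly active functions.

Let $\mathcal C$ be any nonempty set, and let $f_c:X\to\mathbb R_\infty$ for $c\in\mathcal C$. Our standing assumption is the following.

**(A)** Each $f_c$ is lsc, $f:=\sup_{c\in\mathcal C}f_c$ is proper, and at least one of the following holds:

- **(A1)** every $f_c$ is $\rho$-weakly convex;
- **(A2)** every $f_c$ satisfies (2.8), with the same $a$ and $x_0$.

For example, (A2) holds with $\rho=0$ whenever the functions are nonnegative. We write

$$u_t:=\sup_{c\in\mathcal C}\mathrm e_tf_c\quad(0\le t<T),\qquad G(t):=\sup_{x\in X}\big(\mathrm e_tf(x)-u_t(x)\big)\quad(0<t<T).$$

Thus $u_0=f$ and $u_t\le\mathrm e_tf$. By Lemma 2.2, $(t,x)\mapsto u_t(x)$ is lsc, and it is finite for $t>0$.

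When $t\in(0,T)$ and $x\in X$ are fixed, we use the following notation, for $\varepsilon,\delta>0$:

$$\Phi_c(y):=f_c(y)+\frac{d^2(x,y)}{2t},\qquad m_c:=u_t(x)-\mathrm e_tf_c(x),$$

$$\mathcal C^\varepsilon:=\{c\in\mathcal C:m_c\le\varepsilon\},\qquad L_c^\delta:=\{y\in X:\Phi_c(y)\le u_t(x)+\delta\}.$$

All these sets are nonempty.

**Definition 2.3.** *The radius $r_t(x)$ is the infimum of the numbers $r>0$ with the following property: there is $\varepsilon>0$ such that, for every $\delta>0$, some closed ball of radius $r$ meets all the sets $L_c^\delta$, $c\in\mathcal C^\varepsilon$. We put $R(t):=\sup_{x\in X}r_t(x)$.*

For weakly convex data on a Hadamard space this takes the simpler form (3.4) below. The next lemma controls all indices, including those far from active.

**Lemma 2.4.** *For each $(t,x)\in(0,T)\times X$ there is $M>0$ such that*

$$d^2(x,y)\le M(1+m_c)\quad\text{for all }c\in\mathcal C\text{ and }y\in L^1_c. \tag{2.9}$$

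*In particular, $r_t(x)\le\sqrt{2M}$.*

*Proof.* Under (A2), all the sets $L_c^1$ lie in one bounded set. Under (A1), fix $x_0\in\operatorname{dom}f$, and put $b=d(x,x_0)$ and $D=d(x_0,y)$. Evaluating $\Phi_c$ at $W(x_0,y,1/2)$ gives

$$u_t(x)-m_c\le\frac{f(x_0)}2+\frac12\Big(u_t(x)+1-\frac{(D-b)^2}{2t}\Big)+\frac\rho8D^2+\frac{(b+D/2)^2}{2t}.$$

The right side is a quadratic polynomial in $D$, independent of $c$, with leading coefficient $-(1-\rho t)/(8t)<0$. This implies (2.9). For the last assertion, take $\varepsilon=1$ and a ball centered at $x$. ∎

## 3. Moreau envelope of the supremum function.

In this section, we compare $\mathrm e_\lambda f$ with $u_\lambda$ by decreasing the parameter from $\lambda$ to $0$. The following lemma estimates the cost of one small step.

**Lemma 3.1.** *For each $(t,x)\in(0,T)\times X$ there is $B\in(0,\infty)$ with the following property. If*

$$\beta>\beta(t,x):=\frac{r_t(x)^2+\kappa B\,r_t(x)}{2t^2},$$

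*then for every $s<t$ close enough to $t$ there is $w\in X$ such that*

$$u_s(w)+\frac{d^2(x,w)}{2(t-s)}\le u_t(x)+\beta(t-s). \tag{3.1}$$

*Proof.* Let $M$ be given by Lemma 2.4, and put $B=\sqrt{2M}+r_t(x)+1$. Choose $r\in(r_t(x),r_t(x)+1)$ with $r^2+\kappa Br<2t^2\beta$. Let $\varepsilon\in(0,1]$ correspond to $r$ in Definition 2.3.

For $\tau=t-s\in(0,\min\{1,t\})$, take a closed ball of radius $r$, with center $z$, that meets $L_c^{\tau^2}$ for all $c\in\mathcal C^\varepsilon$. By (2.9), $d(x,z)\le B$. Put $w=W(x,z,\tau/t)$. Lemma 2.1 gives, for all $c\in\mathcal C$ and $y\in X$,

$$E_c:=\mathrm e_sf_c(w)+\frac{d^2(x,w)}{2\tau}\le\Phi_c(y)+\frac{\tau}{2st}\big(d^2(z,y)+\kappa B\,d(z,y)\big).$$

If $c\in\mathcal C^\varepsilon$, choose $y\in L_c^{\tau^2}$ with $d(z,y)\le r$. Then

$$E_c\le u_t(x)+\tau\Big(\tau+\frac{r^2+\kappa Br}{2st}\Big).$$

If $c\notin\mathcal C^\varepsilon$, choose $y$ with $\Phi_c(y)\le u_t(x)-m_c/2$. By (2.9), $d(z,y)\le B+\sqrt{M(1+m_c)}$. Since $m_c>\varepsilon$, there is a constant $K$, depending only on $B$, $M$ and $\varepsilon$, such that

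$$E_c\le u_t(x)-m_c\Big(\frac12-\frac{K\tau}{2st}\Big).$$

For $\tau$ small enough, independently of $c$, both bounds are at most $u_t(x)+\beta\tau$. Taking the supremum over $c$ proves (3.1). ∎

We can now prove the main result.

**Theorem 3.2.** *Let $X$ be a complete convex metric space, let $(f_c)_{c\in\mathcal C}$ satisfy (A), and let $0<\lambda<T$.*

*a) The equality $\mathrm e_tf=\sup_{c\in\mathcal C}\mathrm e_tf_c$ holds on $X$ for all $t\in(0,\lambda]$ if and only if $R(t)=0$ for almost every $t\in(0,\lambda]$. In that case, $R(t)=0$ for every $t\in(0,\lambda]$.*

*b) If $X$ is a Hadamard space, then*

$$0\le\mathrm e_\lambda f(x)-\sup_{c\in\mathcal C}\mathrm e_\lambda f_c(x)\le\int_0^\lambda\frac{R(t)^2}{2t^2}\,dt\quad\text{for all }x\in X. \tag{3.2}$$

*Proof.* Suppose that $\mathrm e_tf(x)=u_t(x)$. For each $\delta>0$ there is $z$ with $f(z)+d^2(x,z)/(2t)\le u_t(x)+\delta$. This point belongs to every $L_c^\delta$, so $r_t(x)=0$. This proves the necessity in a) and its last assertion.

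For the remaining claims, it is enough to prove that, for every $\lambda\in(0,T)$,

$$G(\lambda)\le\int_0^\lambda\sup_{x\in X}\beta(t,x)\,dt.$$

Indeed, the integrand vanishes when $R(t)=0$, and it equals $R(t)^2/(2t^2)$ in a Hadamard space.

We may assume that the integral is finite. Let $h$ be an integrable lsc majorant of the integrand on $(0,\lambda]$. After adding an arbitrarily small constant, we have $h(t)>\beta(t,x)$ for all $t$ and $x$. The function

$$V(t,x):=u_t(x)+\int_0^th(s)\,ds$$

is lsc on $[0,\lambda]\times X$. Write $(s,w)\prec(t,x)$ when $0\le s<t\le\lambda$ and

$$V(s,w)+\frac{d^2(x,w)}{2(t-s)}\le V(t,x).$$

This relation is transitive by (2.3). Moreover, every $(t,x)$ with $t>0$ has a predecessor. To see this, choose $\beta\in(\beta(t,x),h(t))$, note that $h>\beta$ near $t$, and apply Lemma 3.1.

Fix $x\in X$. We claim that $(0,y)\prec(\lambda,x)$ for some $y$. Suppose not. Starting from $(t_0,x_0)=(\lambda,x)$, we can then choose $(t_{n+1},x_{n+1})\prec(t_n,x_n)$ with

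$$0<t_{n+1}<\inf\{s:(s,w)\prec(t_n,x_n)\text{ for some }w\}+2^{-n}.$$

The numbers $V_n=V(t_n,x_n)$ are nonincreasing. They are bounded below by Lemma 2.2 b), applied to any one of the functions $f_c$. By transitivity,

$$d^2(x_n,x_k)\le2\lambda(V_n-V_k)\quad\text{for }k>n.$$

Hence $(t_n,x_n)$ converges to some $(t_*,x_*)$. Since $t_*<t_n$ and $V$ is lsc, we have $(t_*,x_*)\prec(t_n,x_n)$ for all $n$. Our supposition forces $t_*>0$, so $(t_*,x_*)$ has a predecessor $(s,w)$. This pair precedes every $(t_n,x_n)$, and therefore $t_{n+1}<s+2^{-n}$ for all $n$. Thus $t_*\le s$, a contradiction.

The claim gives

$$\mathrm e_\lambda f(x)\le f(y)+\frac{d^2(x,y)}{2\lambda}\le u_\lambda(x)+\int_0^\lambda h(t)\,dt.$$

Taking the infimum over $h$ completes the proof. ∎

*Remark 3.3.* Part a) is false in general complete geodesic spaces. Let $X$ be a circle of length $2$ with its arc-length distance. For $c\in X$, let $f_c(c)=0$ and $f_c=1$ elsewhere. Then $f\equiv1$ and $u_t\equiv\min\{1,1/(2t)\}$. For $t\le1/2$, (1.1) holds, so $R(t)=0$. For $t>1/2$, (1.1) fails. Still $R(t)=0$, because $c\in L_c^\delta$ and $\mathcal C^\varepsilon$ shrinks to the antipode of $x$.

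For finite families, the criterion is especially simple.

**Corollary 3.4.** *Let $f_1,\dots,f_k:\mathbb R^n\to\mathbb R_\infty$ satisfy (A). Then (1.1) holds for all $\lambda\in(0,T)$ if and only if, for every $(t,x)\in(0,T)\times\mathbb R^n$, the functions $f_i$ that attain $\max_i\mathrm e_tf_i(x)$ have a common proximal point at $(t,x)$.*

*Proof.* For small $\varepsilon$, the set $\mathcal C^\varepsilon$ consists of the maximizing indices. A common proximal point therefore gives $r_t(x)=0$, and Theorem 3.2 applies. Conversely, $f$ has a proximal point $y$ by (2.8). If (1.1) holds, then $\Phi_i(y)\le u_t(x)$ for all $i$, so $y$ is a proximal point of every maximizing $f_i$. ∎

### 3.1. Weakly convex families.

In this subsection, $X$ is a Hadamard space and (A1) holds. Then $f$ is $\rho$-weakly convex as well. Put $\mu_t=(1-\rho t)/(2t)$ for $0<t<T$. By (2.2) and (2.6), proximal points exist and are unique, and

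$$\Phi_c(y)\ge\mathrm e_tf_c(x)+\mu_t\,d^2(y,\mathrm P_tf_c(x))\quad\text{for all }y\in X. \tag{3.3}$$

For $c\in\mathcal C^\varepsilon$, the set $L^\delta_c$ thus contains $\mathrm P_tf_c(x)$ and lies within distance $\sqrt{(\varepsilon+\delta)/\mu_t}$ of it. Consequently,

$$r_t(x)=\lim_{\varepsilon\searrow0}\operatorname{rad}\Pi^\varepsilon,\qquad\text{where }\Pi^\varepsilon:=\{\mathrm P_tf_c(x):c\in\mathcal C^\varepsilon\}. \tag{3.4}$$

We also consider the part of the gap that is detected by pairs of functions:

$$G_2(t):=\sup_{x\in X,\ c_1,c_2\in\mathcal C}\big(\mathrm e_t\max\{f_{c_1},f_{c_2}\}(x)-u_t(x)\big)\in[0,G(t)].$$

**Theorem 3.5.** *Let $X$ be a Hadamard space, let (A) hold with (A1), and let $0<\lambda<T$. Then*

$$\mu_\lambda\,d^2(\mathrm P_\lambda f(x),\mathrm P_\lambda f_c(x))\le\mathrm e_\lambda f(x)-\mathrm e_\lambda f_c(x)\quad\text{for all }x\in X,\ c\in\mathcal C, \tag{3.5}$$

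*and*

$$\frac{1-\rho\lambda}{2\lambda}R(\lambda)^2\le G(\lambda)\le\int_0^\lambda\frac{R(t)^2}{2t^2}\,dt\le2\int_0^\lambda\frac{G_2(t)}{t(1-\rho t)}\,dt. \tag{3.6}$$

*Moreover, the following statements are equivalent:*

*(i) $\mathrm e_tf=u_t$ for all $t\in(0,\lambda]$.*

*(ii) For all $t\in(0,\lambda]$ and $x\in X$, the sequence $\mathrm P_tf_{c_n}(x)$ converges whenever $\mathrm e_tf_{c_n}(x)\to u_t(x)$.*

*(iii) $\mathrm e_t\max\{f_{c_1},f_{c_2}\}\le u_t$ for all $t\in(0,\lambda]$ and $c_1,c_2\in\mathcal C$.*

*When they hold, the limit in (ii) is $\mathrm P_tf(x)$.*

*Proof.* Taking $t=\lambda$ and $y=\mathrm P_\lambda f(x)$ in (3.3), and using $f_c\le f$, gives (3.5). Together with (3.4), this yields the first inequality in (3.6). The second one is (3.2).

For the third, let $c_1,c_2\in\mathcal C^\varepsilon$ and $y=\mathrm P_t\max\{f_{c_1},f_{c_2}\}(x)$. By (3.3),

$$\mu_t\,d^2(y,\mathrm P_tf_{c_i}(x))\le G_2(t)+\varepsilon\quad\text{for }i=1,2.$$

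Hence $(\operatorname{diam}\Pi^\varepsilon)^2\le4(G_2(t)+\varepsilon)/\mu_t$. By (2.7) and (3.4), $R(t)^2\le2G_2(t)/\mu_t$, as required.

Now (i) and (iii) are equivalent by (3.6) and $G_2\le G$. By (3.5), (i) implies (ii) with the stated limit. Finally, if $r_t(x)>0$, then $\operatorname{diam}\Pi^{1/n}$ stays bounded away from zero. Interlacing suitable pairs of indices from $\mathcal C^{1/n}$ then contradicts (ii). So (ii) implies $R=0$ on $(0,\lambda]$, and hence (i). ∎

To relate these results to concavity, let $\eta\ge0$. We call the family *$\eta$-concave* if each pair $c_1,c_2\in\mathcal C$ satisfies at least one of the following conditions:

- **(C1)** There is $c\in\mathcal C$ with $f_c\ge\frac12(f_{c_1}+f_{c_2})-\eta$.
- **(C2)** There is a map $\gamma:[0,1]\to\mathcal C$ with $\gamma(0)=c_1$ and $\gamma(1)=c_2$, such that $f_{\gamma(\theta)}\ge\min\{f_{c_1},f_{c_2}\}-\eta$ for all $\theta$, and $\theta\mapsto f_{\gamma(\theta)}(y)$ is upper semicontinuous for all $y$.

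For $\eta=0$ these are classical minimax hypotheses. The connectedness argument below also comes from that theory (see [15]).

**Corollary 3.6.** *In the setting of Theorem 3.5, let the family be $\eta$-concave. Then $R(t)^2\le4t\eta/(1-\rho t)$ for all $t\in(0,T)$. In particular:*

*a) If $\eta=0$, then (1.1) holds for all $\lambda\in(0,T)$.*

*b) If every $f_c$ is convex and $L$-Lipschitz, and $0<4\eta\le\lambda L^2$, then*

$$G(\lambda)\le2\eta\Big(1+\ln\frac{\lambda L^2}{4\eta}\Big). \tag{3.7}$$

*Proof.* Fix $(t,x)$ and $c_1,c_2\in\mathcal C^\varepsilon$, and put $p_i=\mathrm P_tf_{c_i}(x)$. Under (C1), let $y=\mathrm P_tf_c(x)$. By (3.3),

$$u_t(x)\ge\Phi_c(y)\ge u_t(x)-\varepsilon-\eta+\frac{\mu_t}2\big(d^2(y,p_1)+d^2(y,p_2)\big).$$

Thus $d^2(p_1,p_2)\le4(\varepsilon+\eta)/\mu_t$.

Under (C2), let $B_i$ be the closed ball with center $p_i$ and radius $\sqrt{(2\varepsilon+\eta)/\mu_t}$. The set $U_\theta=\{y:\Phi_{\gamma(\theta)}(y)<u_t(x)+\varepsilon\}$ is nonempty and convex, hence connected. By (3.3), it lies in $B_1\cup B_2$. The sets $I_i=\{\theta:U_\theta\cap B_i\ne\emptyset\}$ are open by upper semicontinuity. They cover $[0,1]$, with $0\in I_1$ and $1\in I_2$. So some $U_\theta$ meets both balls, and its connectedness forces $B_1\cap B_2\neq\emptyset$. Thus $d^2(p_1,p_2)\le4(2\varepsilon+\eta)/\mu_t$.

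By (2.7) and (3.4), $R(t)^2\le2\eta/\mu_t$, which is the first assertion. Theorem 3.2 now gives a).

In case b), take $\rho=0$. With $y=x$ and $p=\mathrm P_tf_c(x)$, (3.3) gives $d^2(x,p)/t\le f_c(x)-f_c(p)\le L\,d(x,p)$. Hence $R(t)\le tL$, and

$$G(\lambda)\le\int_0^\lambda\min\Big\{\frac{L^2}2,\frac{2\eta}t\Big\}\,dt=2\eta\Big(1+\ln\frac{\lambda L^2}{4\eta}\Big).\qquad∎$$

*Remark 3.7.* Concave families satisfy (C1) with $\eta=0$. Hence part a) contains the identities of [14, Theorem 3.1] and [12, Theorem 5.1]. If $c$ attains the supremum in (1.1), then (3.5) gives $\mathrm P_\lambda f(x)=\mathrm P_\lambda f_c(x)$, as in [14, Theorem 3.5] and [12, Theorem 5.2]. Theorem 3.5 also covers the case where the supremum is not attained.

## 4. Convex families in Hilbert spaces.

In this section, $X=\mathcal H$ is a Hilbert space and $\Gamma_0(\mathcal H)$ is the class of proper convex lsc functions. We use the following standard facts for $g\in\Gamma_0(\mathcal H)$ (see [4]). The envelope $\mathrm e_tg$ is convex, with $1/t$-Lipschitz gradient $(I-\mathrm P_tg)/t$. We have $\mathrm e_\tau\mathrm e_tg=\mathrm e_{t+\tau}g$ and $\mathrm e_tg=(g^*+\frac t2\|\cdot\|^2)^*$. Finally, $y=\mathrm P_tg(x)$ if and only if $x\in y+t\,\partial g(y)$.

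The next result shows that, in this setting, equality for one parameter implies equality for all. Its condition (iv) resembles the epigraphical conditions of robust duality [8].

**Theorem 4.1.** *Let $(f_c)_{c\in\mathcal C}\subset\Gamma_0(\mathcal H)$ have a proper supremum. Then $R(t)/t$ is nonincreasing, and $G(s)\le G(t)\le\frac tsG(s)$ for $0<s<t$. Moreover, the following statements are equivalent:*

*(i) Equality (1.1) holds for some $\lambda>0$.*

*(ii) Equality (1.1) holds for all $\lambda>0$.*

*(iii) There is a sequence $t_n\searrow0$ such that each $u_{t_n}$ is Fréchet differentiable on $\mathcal H$.*

*(iv) The norm closure of $\bigcup_{c\in\mathcal C}\operatorname{epi}f_c^*$ is convex.*

*Proof.* Fix $(t,x)$, and put $v_c=\nabla\mathrm e_tf_c(x)$ and $A^\varepsilon=\{v_c:c\in\mathcal C^\varepsilon\}$. By (3.4), $\operatorname{rad}A^\varepsilon\to r_t(x)/t$. For all $h\in\mathcal H$,

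$$\langle v_c,h\rangle-m_c\le\mathrm e_tf_c(x+h)-u_t(x)\le\langle v_c,h\rangle-m_c+\frac{\|h\|^2}{2t}. \tag{4.1}$$

*Monotonicity of $R(t)/t$:* By (2.9), there is $K$ with $\|v_c\|\le Km_c$ for all $c\notin\mathcal C^\varepsilon$. For such $c$ and $\|h\|\le1/(2K)$, we get $\langle v_c,h\rangle-m_c\le-\varepsilon/2$. Hence, for all small $h$,

$$u_t(x+h)-u_t(x)\le\sup_{a\in A^\varepsilon}\langle a,h\rangle+\frac{\|h\|^2}{2t}.$$

Let $v\in\partial u_t(x)$. It follows that $\sup_{a\in A^\varepsilon}\langle a-v,h\rangle\ge0$ for all $h$. Given $z\in\mathcal H$, take $h=v-z$ and use $\|a-z\|^2\ge\|a-v\|^2+2\langle a-v,v-z\rangle$. This shows that $\operatorname{dist}(v,A^\varepsilon)\le\operatorname{rad}A^\varepsilon$.

For $\tau>0$ and $c\in\mathcal C^\varepsilon$, applying $\mathrm e_\tau$ to the first inequality of (4.1) gives

$$\begin{aligned}\mathrm e_{t+\tau}f_c(x+\tau v)&\ge u_t(x)-\varepsilon+\tau\langle v_c,v\rangle-\frac\tau2\|v_c\|^2\\&=\mathrm e_\tau u_t(x+\tau v)-\varepsilon-\frac\tau2\|v-v_c\|^2.\end{aligned}$$

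Every point of $\mathcal H$ has the form $x+\tau v$ with $v\in\partial u_t(x)$. Hence the gap of the family $(\mathrm e_tf_c)_{c\in\mathcal C}$ at parameter $\tau$ is at most $\frac\tau2(R(t)/t)^2$. The envelopes of this family are the functions $\mathrm e_{t+\tau}f_c$, so by (3.4) its radius at $\tau$ is $\tau R(t+\tau)/(t+\tau)$. The first inequality of (3.6), applied to this family, gives $R(t+\tau)/(t+\tau)\le R(t)/t$.

*Comparison of gaps:* Put $g=\inf_cf_c^*\ge f^*$, so that $u_t=(g+\frac t2\|\cdot\|^2)^*$. For $v\in\partial f(y)$, we have $\mathrm e_tf(y+tv)=\langle v,y\rangle-f^*(v)+\frac t2\|v\|^2$. Therefore

$$(\mathrm e_tf-u_t)(y+tv)=\inf_{q\in\mathcal H}\Big\{\big[g(q)-f^*(v)-\langle y,q-v\rangle\big]+\frac t2\|q-v\|^2\Big\}. \tag{4.2}$$

The term in square brackets is nonnegative, and $G(t)$ is the supremum of (4.2) over the graph of $\partial f$. This proves the inequalities for $G$, and with them the equivalence of (i) and (ii).

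*Equivalence with (iii):* Clearly (ii) implies (iii). If $u_t$ has Fréchet gradient $v$ at $x$, then (4.1) gives $\langle a-v,h\rangle\le\varepsilon+o(\|h\|)$ for $a\in A^\varepsilon$, with a remainder independent of $a$ and $\varepsilon$. So $\sup_{a\in A^\varepsilon}\|a-v\|\to0$ as $\varepsilon\searrow0$, and $r_t(x)=0$. Thus (iii) gives $R(t_n)=0$. By monotonicity $R\equiv0$, and Theorem 3.2 yields (ii).

*Equivalence with (iv):* The closure in (iv) is the epigraph of the lsc hull $\bar g$ of $g$. Since $\bar g$ is proper and $\bar g^*=f$, condition (iv) means that $\bar g=f^*$. This equality makes (4.2) vanish. Conversely, if (4.2) always vanishes, then $\bar g=f^*$ on $\operatorname{dom}\partial f^*$. For $v\in\operatorname{dom}f^*$, the points $v_n=\mathrm P_{1/n}f^*(v)$ belong to $\operatorname{dom}\partial f^*$, converge to $v$, and satisfy $f^*(v_n)\le f^*(v)$. Hence $\bar g(v)\le f^*(v)$, and so $\bar g=f^*$. ∎

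*Remark 4.2.* In Theorem 3.5 (ii), maximizing sequences cannot be replaced by maximizers, even when these always exist. Bardamov and Skvortsov [3] recently constructed a closed nonconvex set $A\subset\ell^2$ in which every point of $\ell^2$ has exactly one nearest point. For $f_a=\langle a,\cdot\rangle$, $a\in A$, we have

$$\mathrm e_tf_a(x)=\frac{\|x\|^2}{2t}-\frac t2\Big\|a-\frac xt\Big\|^2.$$

There is exactly one maximizing index at each $(t,x)$, but (iv) fails.

### 4.1. Sharpness of the estimates.

For convex families on a Hilbert space, Theorem 4.1 shows that $R(t)/t$ agrees almost everywhere with a nonincreasing left-continuous function. The next result shows that, for every such profile with a finite integral in (3.2), the bound is attained.

**Proposition 4.3.** *Let $\varphi:(0,\infty)\to[0,\infty)$ be nonincreasing and left-continuous, with $\Psi(t):=\frac12\int_0^t\varphi^2<\infty$ for all $t>0$. There is a family of affine functions on $\mathbb R$, with proper supremum, such that $R(t)=t\varphi(t)$ and $G(t)=\Psi(t)$ for all $t>0$. If $\varphi$ is constant, both inequalities in (1.2) are equalities.*

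*Proof.* Define

$$g(p)=\sup_{s>0}\Big\{\Psi(s)-\frac s2p^2\Big\}\ge0,\qquad f_p(y)=py-g(p)\quad\text{for }p\in\operatorname{dom}g.$$

We have $g(p)+\frac t2p^2\ge\Psi(t)$. As $\Psi$ is concave, equality holds exactly when $\varphi(t+)\le|p|\le\varphi(t)$. Letting $t\searrow0$ shows that $\inf g=0$, so $f(0)=0$. Since $f$ is even and convex, $\mathrm e_tf(0)=0$. On the other hand, $u_t(0)=-\Psi(t)$. Thus $G(t)\ge\Psi(t)$.

Next, $\mathrm P_tf_p(x)=x-tp$ and $\mathrm e_tf_p(x)=px-g(p)-\frac t2p^2$. The latter is upper semicontinuous in $p$ and tends to $-\infty$ as $|p|\to\infty$. So $r_t(x)/t$ is the radius of its set of maximizers. At $x=0$ this radius is $\varphi(t)$. At $x\ne0$ every maximizer satisfies $px\ge0$. In the variable $v=p^2$, the function then becomes $|x|\sqrt v-g(\sqrt v)-tv/2$, which is strictly concave on its domain. So the maximizer is unique. Hence $R(t)=t\varphi(t)$, and (3.2) gives $G(t)\le\Psi(t)$. ∎

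Taking $\varphi=1$ on $(0,1]$ and $\varphi=0$ elsewhere shows that $R(\lambda)=0$ for a single $\lambda$ does not imply (1.1).

*Example 4.4.* The factor $2$ in the last term of (3.6) is optimal. On $\ell^2$, let $f_i(x)=x_i$ for $i\in\mathbb N$. Then $f\ge0=f(0)$ and $u_\lambda(0)=-\lambda/2$, so $G(\lambda)\ge\lambda/2$. A subfamily of two functions has radius at most $t/\sqrt2$, so (3.2) gives $G_2(t)\le t/4$. Hence $2\int_0^\lambda G_2(t)\,dt/t\le\lambda/2\le G(\lambda)$.

*Example 4.5.* The logarithm in (3.7) is necessary. We use the entropy function, as in the theory of approximately convex sets [7]. For each finitely supported probability vector $p\in\ell^2$, put

$$E(p)=-\sum_ip_i\log_2p_i,\qquad f_p(x)=L\langle p,x\rangle-\eta E(p).$$

These functions are $L$-Lipschitz. They satisfy (C1), because $E(\frac{p+q}2)\le\frac12(E(p)+E(q))+1$. Their supremum is $L\sup_ix_i$, so $\mathrm e_\lambda f(0)=0$. Jensen's inequality gives $E(p)\ge-\log_2\|p\|^2$. Since $v\ge\log_2v$ for $v>0$,

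$$G(\lambda)\ge\inf_p\Big(\frac{\lambda L^2}2\|p\|^2-\eta\log_2\|p\|^2\Big)\ge\eta\log_2\frac{\lambda L^2}{2\eta}.$$

## 5. Optimality and duality in infinite programming.

In this section, we apply the preceding results to the robust problem $\min_{x\in\mathcal Q}\sup_{c\in\mathcal C}f_c(x)$. The first consequence is an optimality condition for its regularization. It extends [14, Theorem 4.2] to every convex family that satisfies (1.1), with no compactness or continuity in the index. We denote by $N_{\mathcal Q}$ the normal cone to $\mathcal Q$.

**Corollary 5.1.** *Let the equivalent conditions of Theorem 4.1 hold, let $\mathcal Q\subset\mathcal H$ be closed and convex, and let $\lambda>0$. Given $\bar x\in\mathcal Q$, choose $c_n$ with $\mathrm e_\lambda f_{c_n}(\bar x)\to u_\lambda(\bar x)$. Then $\mathrm P_\lambda f_{c_n}(\bar x)$ converges, and $\bar x$ minimizes $\mathrm e_\lambda f$ on $\mathcal Q$ if and only if*

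$$\lim_{n\to\infty}\mathrm P_\lambda f_{c_n}(\bar x)\in\bar x+N_{\mathcal Q}(\bar x).$$

*Proof.* By Theorem 3.5, the limit is $\mathrm P_\lambda f(\bar x)=\bar x-\lambda\nabla\mathrm e_\lambda f(\bar x)$. The inclusion is therefore Fermat's rule. ∎

The second consequence is a stability estimate for the minimax equality that does not depend on the dimension. It applies in particular to bounded closed convex subsets of Hilbert spaces.

**Theorem 5.2.** *Let $\mathcal Q$ be a bounded Hadamard space of radius $D$. Let $(f_c)_{c\in\mathcal C}$ be an $\eta$-concave family of convex $L$-Lipschitz functions on $\mathcal Q$ with proper supremum. If $0<4\eta\le LD$, then*

$$\inf_{x\in\mathcal Q}\sup_{c\in\mathcal C}f_c(x)-\sup_{c\in\mathcal C}\inf_{x\in\mathcal Q}f_c(x)\le4\eta\Big(1+\ln\frac{LD}{4\eta}\Big).$$

*Proof.* Take $X=\mathcal Q$, and let $z$ attain the radius of $\mathcal Q$ (see Section 2.1). For every $\lambda>0$,

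$$\inf_{\mathcal Q}f\le\mathrm e_\lambda f(z)\le u_\lambda(z)+G(\lambda)\le\sup_{c\in\mathcal C}\inf_{\mathcal Q}f_c+\frac{D^2}{2\lambda}+G(\lambda).$$

Choose $\lambda=D^2/(4\eta)$. Then $4\eta\le\lambda L^2$, and (3.7) gives the result. ∎

## 6. Final comments.

Under assumption (A), commutation of the Moreau envelope with a supremum on an interval $(0,\lambda]$, $\lambda<T$, is decided by the nearly active functions alone. For weakly convex data on Hadamard spaces, concavity in the index is one way to make their proximal points agree. When they disagree, (3.6) bounds the resulting gap from both sides.

Two limitations remain. The estimate (3.2) is proved for Hadamard spaces, and we do not know its sharp counterpart in a given non-Hilbertian Banach space. Also, the criterion fails in some geodesic spaces (Remark 3.3). It would be interesting to identify exactly the spaces in which it holds.
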